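# A Short Proof of the Generic Error Bound from Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalisation error of a high dimensional function class is controlled by the Rademacher complexity of an auxiliary class on randomly projected inputs, plus a distortion term. This is the main theorem of (Kabán 2019). We prove it with one deterministic inequality and one application of the bounded differences inequality. The proof needs no additional assumptions and halves the failure probability. A short remark also lowers the constant of the confidence term from 3 to 2. We then show that the theorem cannot be obtained by estimating the complexity term in the classical Rademacher bound. For the variant that can be obtained in that way, we give a proof that needs neither a ghost sample nor bounded differences.

## Introduction

We study learning problems in which every hypothesis can be imitated, up to some distortion, by a hypothesis that sees only a random projection of the input. Theorem 4 of (Kabán 2019) turns this property into a uniform error bound. That paper derives from it its guarantees for linear models, metric learning and the nearest neighbour rule.

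The original proof is the only one we know for this statement. It concentrates the uniform deviation, introduces a ghost sample, and splits the result into three terms. Two of these are recombined into the distortion. The third is symmetrised and concentrated in turn, and a union bound joins the two failure events.

Our question is how much of this is needed. We subtract the Rademacher term from the uniform deviation at the outset, which leaves one random variable to concentrate. We then write the difference between a function's values at two points as an average over one random sign. After this, a single inequality produces both complexity terms.

The proof comes first. Two examples then compare it with the other natural approach, which goes through the Rademacher complexity of the original class.

## Framework

### Notations and Problem Setup

The setting is that of (Kabán 2019). Labelled points $z=(x,y)$ follow a distribution $\mathcal D_d$ on $\mathcal X_d\times\mathcal Y$, where $\mathcal X_d\subseteq\mathbb R^d$. A hypothesis class $\mathcal H_d$ and a loss $\ell$ with values in $[0,\bar\ell]$ give the loss class $\mathcal G_d=\ell\circ\mathcal H_d$. We write $E[g]$ for the mean of $g$ under $\mathcal D_d$, and $\hat E_{\mathcal T}[g]$ for its average over a sample $\mathcal T$. The training set is $\mathcal T_N=(z_1,\dots,z_N)\sim\mathcal D_d^N$.

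Let $R$ be a random $k\times d$ matrix, $k\le d$, independent of the data. For each $R$, an auxiliary loss class $\mathcal G_R=\ell\circ\mathcal H_R$ on the projected inputs is fixed in advance. We pull it back to the original domain:

$$\mathcal F_R=\{(x,y)\mapsto g_R(Rx,y)\;:\;g_R\in\mathcal G_R\}.$$

The only property of these functions that we use is that they take values in $[0,\bar\ell]$.[1]

The vector $\sigma$ is uniform on $\{-1,1\}^N$ and independent of everything else. As is implicit in the original, classes are non-empty and the suprema and infima below are taken to be measurable. All integrands are bounded, so expectations may be interchanged. Throughout, $\delta\in(0,1)$.

---

[1] The original theorem writes the range of $g_R$ as $\mathcal Y$, although its definitions and proof use $g_R=\ell\circ h_R$. Either reading is covered. Clipping the auxiliary functions to $[0,\bar\ell]$ does not increase their distance to any $g\in\mathcal G_d$. It does not increase their Rademacher complexity either, since composition with a 1-Lipschitz map never does (Mohri, Rostamizadeh, and Talwalkar 2012, Lemma 4.2).

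---

### Definitions of Concepts

**Definition 1** (Kabán 2019)**.** *The data-complexity of $\mathcal G_d$ is*

$$\mathcal C_{2N,k}(\mathcal G_d)=E_{\mathcal T_{2N}\sim\mathcal D_d^{2N}}\ \sup_{g\in\mathcal G_d}\ E_R\ \inf_{f\in\mathcal F_R}\ \hat E_{\mathcal T_{2N}}|g-f| .$$

For a sample $\mathcal T=(z_1,\dots,z_N)$, put

$$S_R(\mathcal T,\sigma)=\sup_{f\in\mathcal F_R}\frac1N\sum_{n=1}^N\sigma_nf(z_n),\qquad \rho(\mathcal T)=E_RE_\sigma S_R(\mathcal T,\sigma).$$

Thus $\rho(\mathcal T_N)=E_R[\hat{\mathcal R}_N(\mathcal G_R)]$, where $\hat{\mathcal R}_N$ is the empirical Rademacher complexity.

Our only probabilistic tool is the following textbook lemma, whose part (iii) is also the tool of the original proof. We recall its standard proof to keep the paper self-contained.

**Lemma 2** (Hoeffding 1963; McDiarmid 1989)**.**

*(i) If $U$ has mean zero and lies in an interval of length $c$, then $Ee^{\lambda U}\le e^{\lambda^2c^2/8}$ for all $\lambda$.*

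*(ii) If $v>0$ and $Ee^{\lambda U}\le e^{\lambda^2v/8}$ for all $\lambda>0$, then $U\le\sqrt{v\log(1/\delta)/2}$ with probability at least $1-\delta$.*

*(iii) If a function $\psi$ of independent variables $z_1,\dots,z_N$ changes by at most $c$ when one variable is replaced, then $\psi\le E\psi+c\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.*

*Proof.* (i) The function $\lambda\mapsto\log Ee^{\lambda U}$ and its derivative vanish at $0$. Its second derivative is the variance of $U$ under a reweighted law on the same interval, so it is at most $c^2/4$.

(ii) Markov's inequality for $e^{\lambda U}$, with $\lambda=4t/v$, gives $\Pr(U>t)\le e^{-2t^2/v}$.

(iii) Given $z_1,\dots,z_{n-1}$, the increment $E[\psi\mid z_1,\dots,z_n]-E[\psi\mid z_1,\dots,z_{n-1}]$ has mean zero and, by independence, lies in an interval of length $c$. Apply (i) conditionally for $n=N,\dots,1$, and then (ii) with $v=Nc^2$. $\square$

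## Generic Bound

The following is Theorem 4 of (Kabán 2019), with failure probability $\delta$ in place of $2\delta$.

**Theorem 3.** *With probability at least $1-\delta$ over $\mathcal T_N$, all $g\in\mathcal G_d$ simultaneously satisfy*

$$E[g]\le\hat E_{\mathcal T_N}[g]+2\,\mathcal C_{2N,k}(\mathcal G_d)+2E_R[\hat{\mathcal R}_N(\mathcal G_R)]+3\bar\ell\sqrt{\frac{\log(1/\delta)}{2N}} .$$

The proof keeps the ghost sample, which is built into Definition 1, and one concentration step. It dispenses with the three-term split and its recombination, the second concentration step, and the union bound. A two-point identity replaces the usual symmetrisation, in which one swaps points between the samples and then splits a supremum in two.[2]

When $R$ is the identity and $\mathcal G_R=\mathcal G_d$, the theorem is the classical empirical Rademacher bound. The textbook proof of this special case already uses the swap, two concentration steps and a union bound (Mohri, Rostamizadeh, and Talwalkar 2012, Theorem 3.1).

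The devices we combine have precedents. Ghost samples and symmetrisation are classical (Vapnik and Chervonenkis 1971; Giné and Zinn 1984). Concentrating the difference between a uniform deviation and a random penalty is an idea found in (Bartlett, Boucheron, and Lugosi 2002). Selecting one point from each pair by a sign is the supersample construction used in (Steinke and Zakynthinou 2020; Sachs et al. 2023). A related formula for the generalisation gap, as twice a correlation between a sign and a loss, appears in (Wang and Mao 2023).

*Proof of Theorem 3.* Let

$$\psi(\mathcal T_N)=\sup_{g\in\mathcal G_d}\big(E[g]-\hat E_{\mathcal T_N}[g]\big)-2\rho(\mathcal T_N).$$

Replacing one point changes each average inside the suprema by at most $\bar\ell/N$, so it changes $\psi$ by at most $3\bar\ell/N$. By Lemma 2(iii), it suffices to show that $E\psi\le2\,\mathcal C_{2N,k}(\mathcal G_d)$.

Arrange a sample $\mathcal T_{2N}\sim\mathcal D_d^{2N}$ in $N$ pairs $(z_n^-,z_n^+)$. Write $\mathcal T^\pm=(z_n^\pm)_{n\le N}$ and $\mathcal T^\sigma=(z_n^{\sigma_n})_{n\le N}$. Every function $f$ satisfies

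$$f(z_n^+)-f(z_n^-)=2E_\sigma\big[\sigma_nf(z_n^{\sigma_n})\big].$$

Take any $g\in\mathcal G_d$, any $R$ and any $f\in\mathcal F_R$, and write $g=(g-f)+f$. Bounding the first part by absolute values and using the identity on the second gives

$$\hat E_{\mathcal T^+}[g]-\hat E_{\mathcal T^-}[g]\ \le\ 2\hat E_{\mathcal T_{2N}}|g-f|\ +\ 2E_\sigma S_R(\mathcal T^\sigma,\sigma).\tag{1}$$

The left side does not involve $f$ or $R$, and the last term does not involve $f$ or $g$. Apply $\inf_f$, $E_R$, $\sup_g$ and $E_{\mathcal T_{2N}}$ to (1), in that order.

- The first term on the right becomes $2\,\mathcal C_{2N,k}(\mathcal G_d)$, by definition.
- The last term becomes $2E\rho(\mathcal T_N)$, because $\mathcal T^\sigma\sim\mathcal D_d^N$ for each fixed $\sigma$.
- The left side becomes at least $E_{\mathcal T^-}\sup_g(E[g]-\hat E_{\mathcal T^-}[g])$, by moving the expectation over $\mathcal T^+$ inside the supremum.

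Hence $E\psi\le2\,\mathcal C_{2N,k}(\mathcal G_d)$. $\square$

The constant can be improved by the deletion argument that shows Rademacher averages to be self-bounding (Boucheron, Lugosi, and Massart 2003).

**Remark 4.** *Theorem 3 holds with $2\bar\ell$ in place of $3\bar\ell$.*

*Proof.* Let $S_R'$ be $S_R$ with the $n$-th summand deleted. Jensen's inequality gives $E_{\sigma_n}S_R\ge S_R'$. Since $0\le f\le\bar\ell$, we also have $S_R\le S_R'+(\bar\ell/N)\mathbb 1(\sigma_n=1)$. So $\rho$ lies in an interval of length $\bar\ell/(2N)$ that does not depend on $z_n$. Lemma 2(iii) therefore applies to $\psi$ with $c=2\bar\ell/N$. $\square$

---

[2] The original proof arrives at a Rademacher average with an absolute value inside the supremum, whereas the theorem is stated without one. The two differ: for the class $\{1\}$, the former is of order $N^{-1/2}$ and the latter is $0$. That proof can be repaired by making it one-sided. Ours is one-sided from the start.

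---

## Examples

Another way to reach a bound of this kind is to apply the classical Rademacher bound to $\mathcal G_d$, and then use the decomposition

$$\hat{\mathcal R}_N(\mathcal G_d)\le\hat{\mathcal C}_{N,k}(\mathcal G_d)+E_R[\hat{\mathcal R}_N(\mathcal G_R)],\tag{2}$$

where

$$\hat{\mathcal C}_{N,k}(\mathcal G_d)=\sup_{g\in\mathcal G_d}E_R\inf_{f\in\mathcal F_R}\hat E_{\mathcal T_N}|g-f|.$$

We credit this approach to the follow-up work (Kabán and Reeve 2024). The attribution is from memory, and no proof here depends on it. To verify (2), apply $\inf_f$, $E_R$, $\sup_g$ and $E_\sigma$ to the inequality $\frac1N\sum_n\sigma_ng(z_n)\le\hat E_{\mathcal T_N}|g-f|+S_R(\mathcal T_N,\sigma)$.

We show first that this approach cannot prove Theorem 3, and then that its own conclusion also has a more elementary proof. Neither example is needed for the proof above.

### A Class That Memorises

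Let $N$ be even, let $x$ be uniform on $[0,1]^d$, let $y=1$ always, and use the 0-1 loss. Let $\mathcal H_d$ consist of the classifiers that predict $+1$ on at most $N/2$ points and $-1$ elsewhere. Let $\mathcal H_R$ contain only the constant $-1$.

**Proposition 5.** *In this problem $\mathcal C_{2N,k}(\mathcal G_d)=1/4$ and $\hat{\mathcal R}_N(\mathcal G_R)=0$. Almost surely,*

$$\sup_{g\in\mathcal G_d}\big(E[g]-\hat E_{\mathcal T_N}[g]\big)=\frac12\qquad\text{and}\qquad\hat{\mathcal R}_N(\mathcal G_d)\ge\frac12-\frac1{4\sqrt N}.$$

For fixed $\delta$ and $N\to\infty$, the bound of Theorem 3 on the uniform deviation tends to the true value $1/2$. So the coefficient 2 of the data-complexity is optimal. The classical bound contains the term $2\hat{\mathcal R}_N(\mathcal G_d)\ge1-o(1)$, and no upper estimate of that term can yield Theorem 3.

*Proof of Proposition 5.* On the support of the data, the losses are $g=1-\mathbb 1(x\in A)$ with $|A|\le N/2$, and $\mathcal F_R=\{1\}$. Thus $E[g]=1$ and $\hat{\mathcal R}_N(\mathcal G_R)=0$. Sample points are almost surely distinct, so the best set $A$ covers half of $\mathcal T_N$, or a quarter of $\mathcal T_{2N}$. This gives the values $1/2$ and $1/4$.

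If $B$ is the number of negative signs in $\sigma$, then

$$N\hat{\mathcal R}_N(\mathcal G_d)=E\min(B,N/2)=\frac N2-\frac12E|B-N/2|\ge\frac N2-\frac{\sqrt N}4,$$

since $B$ has mean $N/2$ and variance $N/4$. $\square$

### Distortion Measured on the Training Set

When both complexity terms are computed on the training set, the ghost sample and bounded differences can be removed as well.

**Theorem 6.** *With probability at least $1-\delta$, all $g\in\mathcal G_d$ simultaneously satisfy*

$$
\begin{aligned}
E[g]-\hat E_{\mathcal T_N}[g]&\le2\hat{\mathcal R}_N(\mathcal G_d)+2\bar\ell\sqrt{\frac{\log(1/\delta)}{2N}}\\
&\le2\,\hat{\mathcal C}_{N,k}(\mathcal G_d)+2E_R[\hat{\mathcal R}_N(\mathcal G_R)]+2\bar\ell\sqrt{\frac{\log(1/\delta)}{2N}} .
\end{aligned}
$$

The idea is to read the signs as a hold-out split. The points with negative sign select a function, and the points with positive sign test it, so concentration is needed only for that one function. We have not seen this argument elsewhere.

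*Proof of Theorem 6.* The second inequality follows from (2). For the first, let $I=\{n:\sigma_n=1\}$ and define

$$L_\sigma(g)=\frac1N\Big(|I|\,E[g]-\sum_{n\notin I}g(z_n)\Big),\qquad U_\sigma=\sup_{g\in\mathcal G_d}L_\sigma(g)-\sup_{g\in\mathcal G_d}\frac1N\sum_{n=1}^N\sigma_ng(z_n).$$

Each index belongs to $I$ with probability $1/2$, so $E[g]-\hat E_{\mathcal T_N}[g]=2E_\sigma L_\sigma(g)$. Consequently,

$$\sup_{g\in\mathcal G_d}\big(E[g]-\hat E_{\mathcal T_N}[g]\big)\le2\hat{\mathcal R}_N(\mathcal G_d)+2E_\sigma U_\sigma.\tag{3}$$

Fix $\sigma$ and the points $z_n$ with $n\notin I$. These determine $L_\sigma$. If $g^*$ attains its supremum to within $\varepsilon$, then

$$U_\sigma\le\varepsilon+\frac1N\sum_{n\in I}\big(E[g^*]-g^*(z_n)\big).$$

The summands are independent and centred, and each lies in an interval of length $\bar\ell$. Apply Lemma 2(i) to each, let $\varepsilon\to0$, and average over the fixed points. This gives $E_{\mathcal T_N}e^{2\lambda U_\sigma}\le e^{\lambda^2v/8}$ for all $\lambda>0$, where $v=4\bar\ell^2/N$. By Jensen's inequality,

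$$E_{\mathcal T_N}e^{2\lambda E_\sigma U_\sigma}\le E_\sigma E_{\mathcal T_N}e^{2\lambda U_\sigma}\le e^{\lambda^2v/8}.$$

Lemma 2(ii) now bounds the last term of (3) as claimed. $\square$

## Conclusions

The generic bound of (Kabán 2019) follows from inequality (1) and one concentration step, with a smaller failure probability and a smaller constant than originally stated. The proof uses nothing about $R$ beyond its independence of the data, so it applies to any random auxiliary class of bounded losses. The coefficient of the data-complexity is optimal, and it cannot be reached through the classical Rademacher bound for the original class. When the distortion is measured on the training set, Hoeffding's bound for a single held-out function is enough.
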